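\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\KR}{K_{\blacktriangleleft}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Reverse secret-key capacity of a quantum channel under heavy erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, to first order, the reverse secret-key capacity of any
finite-dimensional quantum channel whose output is erased except with a small
probability $\eta$. It equals $\eta$ times the reverse capacity of the unerased
channel with product inputs, up to $O(\eta^{9/8}\log\eta^{-1})$. For qubit
channels with two Kraus operators, the coefficient is the maximal reverse
coherent information. For Pauli channels which are antidegradable but not
entanglement breaking, it is zero, although two feedback messages achieve a rate
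linear in $\eta$. A single feedback message can therefore fall short of the
two-way capacity by an unbounded factor. The same separation holds for dual-rail
single photons in a thermal-loss channel whose input-referred excess noise lies
strictly between $1/2$ and $2$ shot-noise units.
\end{abstract}

\maketitle

Loss is the main obstacle to long-distance quantum key distribution. If only a
small fraction $\eta$ of the signals arrives, the key rate without repeaters is
at most proportional to $\eta$ \cite{TGW,PLOB}. A simple way to attain this
scaling is reverse reconciliation \cite{RR}. In the general form given by
Pirandola, Garc\'{\i}a-Patr\'{o}n, Braunstein and Lloyd \cite{PGBL}, the sender
(Alice) spreads an arbitrary entangled state over many uses of the channel, and
the receiver (Bob) replies with a \textit{single} classical communication (CC).
The optimal rate is the reverse secret-key capacity $\KR$. Restricting Alice to
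independent and identical inputs gives their key-distillation capacity
$\KR^{\otimes}$. For erasure and pure-loss channels, both already equal the
capacity $K_{\leftrightarrow}$ with unlimited two-way CCs \cite{PLOB}. In this
paper we ask what happens when high loss comes together with noise. How much is
entanglement among the inputs then worth? Does a single CC give a rate
proportional to $\eta$ whenever two-way CCs do?

The known bounds do not decide these questions. Those of Refs.~\cite{TGW,PLOB}
also hold for $K_{\leftrightarrow}$. For a fixed source, interaction is known to
help \cite{Maurer,BBPSSW}, and a symmetric extension excludes one-way key
\cite{Moroder}. Over a channel, however, Alice can build her side of an
interactive protocol into an entangled input, as in Ref.~\cite{Siddhu}.
Recently, Singh and Wilde \cite{SW} proved that independent and identical inputs
achieve $K_{\leftrightarrow}$ in finite dimension, but their reduction uses
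forward CCs. As far as we know, no channel has been shown to have
$\KR<K_{\leftrightarrow}$. Here we model loss as erasure and prove that, for
every finite-dimensional channel, entangled inputs gain nothing in reverse
reconciliation at first order in $\eta$. The reason is that the eavesdropper
(Eve) can measure the lost signals so as to decorrelate the surviving ones. We
then evaluate the first-order term for two families of qubit channels, and find
an unbounded gap between one feedback CC and two.

Consider a channel $\N$ with dilation $A'\rightarrow BE$. Let its input and
output dimensions be at most $d$, so that we can take $\dim E\leq d^{2}$. A pure
input $\Phi^{n}$ for $n$ uses leaves Alice and Eve in a state
$\omega(\Phi^{n})$, which Bob purifies. His measurements generate exactly the
extensions of this state by classical variables. For any state $\omega$ of Alice
and Eve we therefore set
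\begin{equation}
k(\omega):=\sup\,[H(Y|ET)-H(Y|AT)]=\sup\,[I(Y:A|T)-I(Y:E|T)]~, \label{k}
\end{equation}
where the supremum is over extensions by finite classical variables $Y,T$, and
logarithms are in base two. Then
\begin{equation}
\KR(\N)=\sup_{n,\Phi^{n}}\frac{1}{n}\,k[\omega(\Phi^{n})]~. \label{cap}
\end{equation}
The upper bound \cite{PGBL} follows by taking $Y$ to be Bob's key and $T$ his
message. The lower bound is the Devetak-Winter theorem \cite{DW}, by which one CC
extracts $k(\omega)$ secret bits per copy from many independent copies of
$\omega$. Restricting Eq.~(\ref{cap}) to $\Phi^{\otimes n}$ gives
$\KR^{\otimes}$. Restricting it to $\Phi_{1}\otimes\cdots\otimes\Phi_{n}$, with
factors which may differ, defines the \textit{product-input capacity}
$\KR^{\times}$. We have
\begin{equation}
E_{R}\leq\KR^{\otimes}\leq\KR^{\times}\leq\KR\leq K_{\leftrightarrow}~,
\label{chain}
\end{equation}
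where $E_{R}$ is the single-use maximum of the reverse coherent information
$I(A\langle B)=H(A)-H(E)$ \cite{PGBL,RCI}.

Now let $\N_{\eta}$ apply $\N$ with probability $\eta$, and otherwise output an
orthogonal erasure flag. Over $n$ uses, both Bob and Eve learn the set $S$ of
signals which arrive. Eve holds the environments of these signals, together with
all the lost signals. Our main result is the following.

\textit{Theorem.} For every channel $\N$ as above and every $0<\eta\leq1/2$,
\begin{equation}
0\leq\frac{\KR(\N_{\eta})}{\eta}-\KR^{\times}(\N)
\leq f\!\left(2(d^{5}\eta)^{1/8}\right), \label{main}
\end{equation}
where $f(x):=12x\log d+4g(x)$ and $g(x):=(x+1)\log(x+1)-x\log x$. In particular,
$\KR(\N_{\eta})/\eta\rightarrow\KR^{\times}(\N)$ for $\eta\rightarrow0$.

For the lower bound, Alice sends $L$ copies of each of
$\Phi_{1},\ldots,\Phi_{m}$. Bob receives about $\eta L$ of each kind, and lists
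them in the same message which carries the reconciliation data.

For the upper bound we may weaken Eve. Suppose that she performs a measurement,
announces its outcome $Z$, and hands part of her system to Alice. By data
processing, this can only increase $H(Y|ET)$ and decrease $H(Y|AT)$. The
resulting conditional states $\omega^{Z}$ therefore satisfy
\begin{equation}
k(\omega)\leq\Ex\,k(\omega^{Z})~. \label{disclose}
\end{equation}
We combine this inequality with three facts, which are proved in the Appendix.

(i) \textit{The lost signals decorrelate the others.} Take any state of $n$
systems of dimension at most $d$, and let $S$ contain each system independently
with probability $\eta\leq1/2$. For each $S$ there is a measurement on its
complement such that the conditional state $\sigma$ of $S$ obeys
\begin{equation}
\Ex\sum_{i\in S}c_{i}^{4}\leq8d^{5}\eta^{2}n~,\qquad
c_{i}:=\Vert\sigma-\sigma_{i}\otimes\sigma_{S\setminus i}\Vert_{1}~. \label{pin}
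\end{equation}
The average is over $S$ and the outcome. Removing correlations by conditioning
is a known idea \cite{Pinning}, and its quantum version in Ref.~\cite{BH} treats
subsets of up to about $\sqrt{n}$ systems. Here each system must decouple from
about $\eta n$ others taken together. We achieve this with the pretty good
measurement, which is known to estimate all the letters of a string at once
\cite{PGM}.

(ii) \textit{Marginals can be adjusted at small cost.} Let $\omega$ be a state of
$C_{1}\cdots C_{m}$, where $C_{i}=A_{i}E_{i}$ has dimension at most $d^{3}$. Let
its marginals satisfy $\frac{1}{2}\Vert\omega_{i}-\theta_{i}\Vert_{1}\leq
\delta_{i}$ for given states $\theta_{i}$. Then some state $\omega'$ with
marginals exactly $\theta_{i}$ satisfies
\begin{equation}
k(\omega)\leq k(\omega')+\sum_{i}f(\sqrt{2\delta_{i}})~. \label{repair}
\end{equation}

(iii) \textit{Given the marginals, the product state is asymptotically best.}
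Every state $\omega'$ of $C_{1}\cdots C_{m}$ with marginals $\theta_{i}$
satisfies
\begin{equation}
k(\omega')\leq\sup_{L}\frac{1}{L}\,
k[(\theta_{1}\otimes\cdots\otimes\theta_{m})^{\otimes L}]~. \label{match}
\end{equation}
This holds because Bob can steer independent copies into blocks close to
$\omega'$, and announce which systems form each block. The port-selection
simulation of Ref.~\cite{SW} is closely related. We give a separate proof by
repeated weak filtering.

Let us now prove the upper bound in Eq.~(\ref{main}). Fix any input $\Phi^{n}$ of
$\N_{\eta}^{\otimes n}$. Eve performs the measurement of (i), with one Kraus
operator per outcome. She announces $S$ and the outcome, and hands the lost
signals to Alice. Alice then holds a purification of the state $\sigma$ entering
$\N^{\otimes|S|}$. Since $k$ is invariant under local isometries, we may take it
to be the canonical purification
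$|\sqrt{\sigma}\rangle=\sum_{x}|x\rangle\otimes\sqrt{\sigma}|x\rangle$, which has
one reference system $A_{i}$ for each input $A_{i}'$.

The Powers-St{\o}rmer inequality
$\Vert\sqrt{\rho}-\sqrt{\rho'}\Vert_{2}^{2}\leq\Vert\rho-\rho'\Vert_{1}$
\cite{PS} shows that $|\sqrt{\sigma}\rangle$ has overlap at least $1-c_{i}/2$ with
$|\sqrt{\sigma_{i}}\rangle\otimes|\sqrt{\sigma_{S\setminus i}}\rangle$. Its
marginal on $A_{i}A_{i}'$ thus has an eigenvalue of at least $1-c_{i}$, and lies
within trace distance $c_{i}$ of the corresponding eigenstate $\Phi_{i}$. After
the channel, the marginal on $A_{i}E_{i}$ is within $c_{i}$ of
$\theta_{i}:=\omega(\Phi_{i})$. For these states, the right-hand side of
Eq.~(\ref{match}) is at most $|S|\,\KR^{\times}(\N)$. Equations~(\ref{disclose}),
(\ref{repair}) and (\ref{match}) now give
\begin{equation*}
k[\omega(\Phi^{n})]\leq\eta n\,\KR^{\times}(\N)
+\Ex\sum_{i\in S}f(\sqrt{2c_{i}})~.
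\end{equation*}
The quantity $f(\sqrt{2c})$ is a concave increasing function of $c^{4}$, and
$\Ex|S|=\eta n$. By Jensen's inequality and Eq.~(\ref{pin}), the last term is at
most $\eta nf[(128d^{5}\eta)^{1/8}]$. This proves the theorem.

In order to evaluate $\KR^{\times}$, call a pure state of $ABE$
\textit{degradable} if some channel on $A$ turns $\rho_{AB}$ into $\rho_{EB}$.
Call it \textit{extendible} if some channel on $E$ turns $\rho_{EB}$ into
$\rho_{AB}$. The latter holds exactly when $\rho_{AB}$ has a symmetric extension
to two copies of $A$. The Appendix adapts the arguments of Ref.~\cite{Deg} to
prove a last fact.

(iv) For a tensor product of pure states, each degradable or extendible, $k$ is
at most the sum of $I(A\langle B)$ over the factors which are not extendible.

Consider first a qubit channel with two Kraus operators. Any single-use input
produces a pure state of three qubits $ABE$. If $\rho_{B}$ is pure, this state is
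trivially extendible. Otherwise it arises from a purification of $\rho_{B}$
through an isometry from one qubit into $AE$. Every qubit channel with a qubit
environment is degradable or antidegradable \cite{Wolf}, so the state is
degradable or extendible. By (iv) and Eq.~(\ref{chain}), we have
$\KR^{\times}(\N)=\KR^{\otimes}(\N)=E_{R}(\N)$, and therefore
\begin{equation}
\KR(\N_{\eta})=\eta E_{R}(\N)+O(\eta^{9/8}\log\eta^{-1})~. \label{slope}
\end{equation}
For these channels the additive quantity $E_{R}$, introduced as a lower bound, is
the exact high-loss slope.

An example is amplitude damping with survival probability $t$, for which
$E_{R}=\max_{p}\{h(p)-h[(1-t)p]\}$, with $h$ the binary entropy \cite{RCI}.
Concavity of $h$ and $\max_{p}ph'(p)<0.402$ give $E_{R}\leq0.402\,t/(1-t)$. On
the other hand, the code spanned by $|01\rangle$ and $|10\rangle$ turns two uses
into an erasure channel, so that $\KR(\N)\geq t/2$ \cite{Siddhu}. For
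$0<t\leq0.19$, entangled inputs thus give a strict advantage, which heavy erasure
removes. Two-way protocols keep it. Indeed, $K_{\leftrightarrow}(\N)$ is the
supremum of the distillable key over single-use outputs \cite{SW}, which implies
$K_{\leftrightarrow}(\N_{\eta})\geq\eta K_{\leftrightarrow}(\N)\geq\eta t/2$.

The gap becomes unbounded for a Pauli channel
$\mathcal{P}(\rho)=\sum_{a=0}^{3}p_{a}\hat{\sigma}_{a}\rho\hat{\sigma}_{a}$. A
two-qubit state has a symmetric extension on $A$ if and only if \cite{Chen}
\begin{equation}
\Tr\rho_{A}^{2}-\Tr\rho_{AB}^{2}+4\sqrt{\det\rho_{AB}}\geq0~. \label{ext}
\end{equation}
If the input marginal $\rho$ has a Bloch vector of length $r$, the left-hand side
is
\begin{equation*}
\frac{1+r^{2}}{2}
-\sum_{a,b}p_{a}p_{b}|\Tr(\rho\hat{\sigma}_{a}\hat{\sigma}_{b})|^{2}
+4(1-r^{2})\sqrt{p_{0}p_{1}p_{2}p_{3}}~.
\end{equation*}
Along each direction of the Bloch ball, this is affine in $r^{2}$. It is
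nonnegative at $r=1$, where $\rho_{AB}$ is a product. At $r=0$, the state
$\rho_{AB}$ is the Choi state, which is symmetric in $A$ and $B$, so
Eq.~(\ref{ext}) holds exactly when $\mathcal{P}$ is antidegradable. For an
antidegradable $\mathcal{P}$, every input thus gives an extendible state. By (iv)
we have $\KR^{\times}(\mathcal{P})=0$, and the theorem yields
\begin{equation}
\KR(\mathcal{P}_{\eta})=O(\eta^{9/8}\log\eta^{-1})~. \label{sublinear}
\end{equation}

Suppose also that $\mathcal{P}$ is not entanglement breaking, i.e.,
$\max_{a}p_{a}>1/2$. The recurrence protocol \cite{BBPSSW} turns some number $m$
of Choi states into a pair of fidelity at least $0.99$, with positive
probability. Selecting its best branch gives two local filters whose joint
success leaves such a pair, which has $I(A\langle B)>0$. Let Alice send halves of
$n$ Bell pairs, and let Bob list the arrivals in a first CC. Both apply their
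filters to groups of $m$ arrivals. Alice transmits her $O(\eta n)$ success flags
through $\mathcal{P}_{\eta}$ itself. This takes $O(n)$ further uses, since the
computational basis provides a binary channel with capacity proportional to
$\eta$. In a second CC, Bob names the successful groups and performs one-way
hashing \cite{DW}. Hence \textit{two} feedback CCs, with no public forward
channel, achieve a rate of at least a positive constant times $\eta$. By
Eq.~(\ref{sublinear}), one feedback CC cannot. For the depolarizing channel with
error rate $Q$, where $p_{1}=p_{2}=p_{3}=Q/2$, this separation covers the whole
interval $1/6\leq Q<1/3$.

The sublinear capacity in this regime is not zero. Alice can absorb her filter
into an input entangled over $m$ uses, which gives a rate of order $\eta^{m}$. At
$Q=1/6$, for instance, she sends two qubits of a three-qubit
Greenberger-Horne-Zeilinger state. If both arrive, they pass Bob's parity check
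with probability $13/18$ and leave a Bell-diagonal state with weights
$(41,9,1,1)/52$. Hashing gives $\KR(\mathcal{P}_{\eta})\geq0.026\,\eta^{2}$, while
$\KR^{\otimes}(\mathcal{P}_{\eta})=0$ by Eq.~(\ref{disclose}) and (iv). So
Eq.~(\ref{sublinear}) cannot follow from extendibility alone. Notice also that
about $\eta^{-17/16}$ parallel copies of $\mathcal{P}_{\eta}$ form a channel with
$\KR\rightarrow0$ and $K_{\leftrightarrow}\rightarrow\infty$ for
$\eta\rightarrow0$.

We finally turn to the thermal-loss Gaussian channel, with transmission $\tau$,
temperature $\bar{n}$, and scaled thermal noise $\varepsilon=2\bar{n}(1-\tau)$
\cite{PGBL}. Fix the input-referred excess noise $\xi:=\varepsilon/\tau$ and let
$\tau\rightarrow0$. Assume that each signal is one photon in two modes, with
arbitrary entanglement among the signals. With $N:=\varepsilon/2$, each mode
undergoes a pure loss of transmission $\tau'=\tau/(1+N)$, followed by a
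quantum-limited amplifier of gain $1+N$. By phase covariance, the output is block
diagonal in the photon number. The vacuum has probability $(1-\tau')/(1+N)^{2}$
and acts as an erasure flag, so that $\eta=(1+\xi)\tau+O(\tau^{2})$. The
one-photon block is
\begin{equation*}
\rho\rightarrow\frac{\tau'\rho+(1-\tau')NI}{(1+N)^{3}}~,
\end{equation*}
which is depolarizing with $Q\rightarrow\xi/(2+2\xi)$. The other blocks have an
input-independent total probability $O(\tau^{2})$. We replace them by a flagged
noiseless qubit, from which Bob could simulate them. This gives a channel
$\N_{\eta}$ with $d=4$. For $1/2<\xi<2$ and small $\tau$, we have $1/6<Q<1/3$.
Announcing the flags and using (iv) then gives $\KR^{\times}(\N)=O(\tau)$. Since
Eq.~(\ref{main}) is uniform in $\N$, every reverse protocol with these signals
has rate $O(\tau^{9/8}\log\tau^{-1})$. Two-way distillation of the one-photon
events has a rate of order $\tau$.

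In conclusion, under heavy erasure the reverse secret-key capacity of a
finite-dimensional channel is fixed, to first order, by product inputs. As a
result, the restriction to a single feedback CC can change the scaling of the key
rate with loss. Our bound is asymptotic, and its constants are too large to be
useful at laboratory losses. We do not claim that the exponent $9/8$ is optimal,
although the example at $Q=1/6$ shows that it cannot be raised above $2$. It
remains open whether $\KR^{\times}=\KR^{\otimes}$ for all channels, and whether
the thermal-loss separation persists for unrestricted bosonic inputs.

\section*{Appendix}

We use the continuity bound of Ref.~\cite{Winter}: between two states at trace
distance at most $x$, the entropy $H(X|R)$ changes by at most
$2x\log\dim X+g(x)$. Inverses are taken on supports.

\textit{Proof of} (i). We may assume that all dimensions equal $d$. Let $\sigma$
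be a state of two disjoint sets of systems $W$ and $U$, and put
$c(i,W):=\Vert\sigma_{iW}-\sigma_{i}\otimes\sigma_{W}\Vert_{1}$. We first find
one measurement on $W$, with outcome $z$, such that
\begin{equation}
c(i,W)^{4}\leq d^{5}\,\Ex_{z}\Vert\sigma_{i}^{z}-\sigma_{i}\Vert_{2}^{2}
\qquad\text{for all }i\in U. \label{step}
\end{equation}

Take an orthonormal basis of Hermitian operators $O_{1},\ldots,O_{d^{2}}$, so
that $\sum_{a}O_{a}^{2}=dI$. Let $\{M_{x}\}$ be the measurement which picks $a$
uniformly and measures $O_{a}$. Let $o_{a}(x)$ be $d^{2}$ times the observed
eigenvalue if $a$ was picked, and zero otherwise. Then
$\sum_{x}o_{a}(x)M_{x}=O_{a}$ and $\sum_{a,x}o_{a}(x)^{2}M_{x}=d^{3}I$. For
strings $z=(z_{i})_{i\in U}$, define
\begin{equation*}
\beta_{z}:=\Tr_{U}\Big[\sigma\bigotimes_{i\in U}M_{z_{i}}\Big]~,\qquad
\Pi_{z}:=\sigma_{W}^{-1/2}\beta_{z}\,\sigma_{W}^{-1/2}~.
\end{equation*}
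The measurement $\{\Pi_{z}\}$ on $W$ gives $z$ with probability $\Tr\beta_{z}$.
For fixed $i$, the variables $\tilde{o}_{a}:=o_{a}(z_{i})-\Tr(O_{a}\sigma_{i})$
therefore have zero mean, and $\sum_{a}\Ex\,\tilde{o}_{a}^{2}\leq d^{3}$.

Expand $\sigma_{iW}-\sigma_{i}\otimes\sigma_{W}=\sum_{a}O_{a}\otimes\Gamma_{a}$.
We have $\Gamma_{a}=\sum_{z}\tilde{o}_{a}\beta_{z}$ and
$\Tr(\Pi_{z}\Gamma_{a})=\Pr(z)\,\Tr[O_{a}(\sigma_{i}^{z}-\sigma_{i})]$. By the
Cauchy-Schwarz inequality,
\begin{equation*}
v:=\sum_{a}\Vert\sigma_{W}^{-1/4}\Gamma_{a}\sigma_{W}^{-1/4}\Vert_{2}^{2}
=\Ex_{z}\sum_{a}\tilde{o}_{a}\Tr[O_{a}(\sigma_{i}^{z}-\sigma_{i})]
\leq\big(d^{3}\,\Ex_{z}\Vert\sigma_{i}^{z}-\sigma_{i}\Vert_{2}^{2}\big)^{1/2}.
\end{equation*}
H\"{o}lder's inequality gives
$c(i,W)\leq\Vert I\otimes\sigma_{W}^{1/4}\Vert_{4}^{2}\sqrt{v}=\sqrt{dv}$, and
Eq.~(\ref{step}) follows.

Now set $q:=\lfloor1/(2\eta)\rfloor\geq1/(4\eta)$. Assign each system
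independently to one of $W_{1},\ldots,W_{q}$, with probability $\eta$ each, or
else to none. Let $U_{j}$ be the complement of $W_{1}\cup\cdots\cup W_{j}$. At
step $j$, apply the above measurement with $W=W_{j}$ and $U=U_{j}$, for the state
conditioned on the earlier outcomes. Below, $c$ refers to the state just before
the step in question. Let $V_{j}\in[0,n]$ be the mean of
$\sum_{i\in U_{j}}(1-\Tr\sigma_{i}^{2})$ after step $j$. A measurement raises the
mean purity of system $i$ by $\Ex_{z}\Vert\sigma_{i}^{z}-\sigma_{i}\Vert_{2}^{2}$.
Thus Eq.~(\ref{step}) gives
\begin{equation*}
\Ex\sum_{i\in U_{j}}c(i,W_{j})^{4}\leq d^{5}(V_{j-1}-V_{j})~.
\end{equation*}
Fix a $j$ for which the right-hand side is at most $d^{5}n/q\leq4d^{5}\eta n$.
Given the sets and outcomes of the earlier steps, each $i\in U_{j-1}$ joins
$W_{j}$ independently, with odds $\eta/(1-j\eta)\leq2\eta$. The value of
$c(i,W_{j}\setminus i)$ does not depend on whether $i$ joins. Hence
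\begin{equation*}
\Ex\sum_{i\in W_{j}}c(i,W_{j}\setminus i)^{4}
\leq2\eta\,\Ex\sum_{i\in U_{j}}c(i,W_{j})^{4}\leq8d^{5}\eta^{2}n~.
\end{equation*}
Finally, $W_{j}$ is distributed as $S$. Given $S$, draw $W_{1},\ldots,W_{j-1}$
from their law conditioned on $W_{j}=S$, perform the first $j-1$ steps, and
record the sets and outcomes. This measurement acts outside $S$ and satisfies
Eq.~(\ref{pin}).

\textit{Proof of} (ii). We use the smoothing operator of Ref.~\cite{DR} and
telescope as in Ref.~\cite{LS}. Let $\Delta$ be the positive part of
$\omega_{i}-\theta_{i}$, with trace $\delta\leq\min\{1,\delta_{i}\}$. Put
$G:=\theta_{i}^{1/2}(\theta_{i}+\Delta)^{-1/2}$ and $\bar{G}:=(G+G^{\dagger})/2$.
The operator $G$ is a contraction. From $\omega_{i}\leq\theta_{i}+\Delta$ we get
$G\omega_{i}G^{\dagger}\leq\theta_{i}$ and
\begin{equation*}
1-\Tr(\bar{G}\omega_{i})\leq\Tr[(I-\bar{G})(\theta_{i}+\Delta)]
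=1+\delta-\Tr[\theta_{i}^{1/2}(\theta_{i}+\Delta)^{1/2}]\leq\delta~.
\end{equation*}
Let $\zeta$ be the state proportional to $\theta_{i}-G\omega_{i}G^{\dagger}$, or
any state if this operator vanishes. The channel
$X\rightarrow GXG^{\dagger}+\Tr[(I-G^{\dagger}G)X]\,\zeta$ maps $\omega_{i}$ to
$\theta_{i}$ with entanglement fidelity at least $(1-\delta)^{2}$. It therefore
moves any extension of $\omega_{i}$ by at most $\sqrt{2\delta_{i}}$ in trace
distance.

Let $\omega'$ result from applying all these channels. Apply them one at a time
to an extension of $\omega$ by $Y,T$, and write the objective in Eq.~(\ref{k}) as
\begin{equation*}
H(E|YT)-H(E|T)-H(A|YT)+H(A|T)~.
\end{equation*}
Step $i$ preserves the joint state of everything except $C_{i}$. By the chain
rule, each of the four terms changes only through a conditional entropy of
$E_{i}$ or of $A_{i}$. Since $\dim A_{i}\dim E_{i}\leq d^{3}$, the total change
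at this step is at most $f(\sqrt{2\delta_{i}})$.

\textit{Proof of} (iii). Restrict $C_{i}$ to the support of $\theta_{i}$, and let
$|0_{i}\rangle$ purify $\theta_{i}$ with a system $B_{i}$ of the same dimension.
We call $B_{i}C_{i}$ a site, and say that it has a \textit{defect} when it is
orthogonal to $|0_{i}\rangle$. The vector
$|0\rangle:=\bigotimes_{i}|0_{i}\rangle$ has full Schmidt rank. Hence $\omega'$
has a purification $|\Omega\rangle=F|0\rangle$, with $F$ acting on
$B_{1}\cdots B_{m}$. Put $P:=F^{\dagger}F$. As the marginals agree,
$\langle0|X^{\dagger}P|0\rangle=\langle0|X^{\dagger}|0\rangle$ for every operator
$X$ on a single $C_{i}$. Every vector of site $i$ has the form $X|0_{i}\rangle$.
It follows that
\begin{equation}
P|0\rangle=|0\rangle+|\chi\rangle~, \label{two}
\end{equation}
where every component of $|\chi\rangle$ has at least two defects.

Let $1/\gamma>2$ be an integer and $L\geq\Vert P\Vert$ a large multiple of it.
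Implicit constants below may depend on $F$, $|0\rangle$ and $\gamma$, but not on
$L$. Bob starts with $m$ pools, where pool $i$ consists of $L$ sites in the state
$|0_{i}\rangle$. In each trial he picks a tuple $\alpha$, made of one uniformly
random site from each pool. He measures it with Kraus operators $F/\sqrt{L}$
(success) and $(I-P/L)^{1/2}$ (failure). On success, he removes the tuple from
the pools as a \textit{block}. He stops after $L^{2}/\gamma$ trials, or as soon
as he has $(1-\gamma)L$ blocks. During a trial the common size $\ell$ of the
pools thus exceeds $\gamma L$.

We claim that the number $D$ of defects in the pools has bounded mean. Let
$D_{\alpha}$ count the defects in $\alpha$, and put
$\Lambda:=I-|0\rangle\langle0|$ on $\alpha$. Then $\Lambda\leq D_{\alpha}$ and
$\Ex_{\alpha}D_{\alpha}=D/\ell$. A trial does not affect the mean number of
defects outside $\alpha$. Given the history, the mean change of $D$ is therefore
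\begin{equation*}
\Ex_{\alpha}\big\langle(I-P/L)^{1/2}D_{\alpha}(I-P/L)^{1/2}-D_{\alpha}\big\rangle
=-L^{-1}\,\mathrm{Re}\,\Ex_{\alpha}\langle D_{\alpha}P\rangle+O(L^{-2})~.
\end{equation*}
By Eq.~(\ref{two}),
$D_{\alpha}P=\Lambda D_{\alpha}P\Lambda+D_{\alpha}|\chi\rangle\langle0|$. The
first term has mean $O(\langle D\rangle/\ell)$. The second is a fixed linear
combination of operators $\bigotimes_{i}|a_{i}\rangle\langle0_{i}|$, where at
least two of the unit vectors $|a_{i}\rangle$ are defects. The average of such an
operator over $\alpha$ is $\prod_{i}J_{i}$, where the contraction $J_{i}$ is the
average of $|a_{i}\rangle\langle0_{i}|$ over pool $i$. When $|a_{i}\rangle$ is a
defect, operator convexity gives $J_{i}J_{i}^{\dagger}\leq D/\ell$. Since
$[J_{i}^{\dagger},J_{i}]\leq1/\ell$, we also have
$J_{i}^{\dagger}J_{i}\leq(D+1)/\ell$. Moving two such factors to the two ends of
the product and using the Cauchy-Schwarz inequality, we obtain
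\begin{equation*}
\Big|\Big\langle\prod_{i}J_{i}\Big\rangle\Big|\leq(\langle D\rangle+1)/\ell~.
\end{equation*}
Each trial thus multiplies $\Ex\langle D\rangle+1$ by at most $1+O(L^{-2})$.
Initially $D=0$, so $\Ex\langle D\rangle=O(1)$ throughout. At every trial we then
have $\Ex\langle\Lambda\rangle=O(1/L)$, counting zero if Bob has already stopped.

Let $p$ be the probability that Bob ends with fewer than $(1-\gamma)L$ blocks. We
have $P\geq\frac{1}{2}(I-\Lambda)-\Vert P\Vert\Lambda$. Each trial is thus
performed and succeeds with probability at least $[p/2-O(1/L)]/L$. There are at
most $L$ successes in $L^{2}/\gamma$ trials, so $p\leq2\gamma+O(1/L)$.

Next, let $u_{b}$ be the infidelity of block $b$ with $|\Omega\rangle$, given the
full record of the trials. The operator $(I-|\Omega\rangle\langle\Omega|)F$
annihilates $|0\rangle$, and later trials do not act on the block. Each trial
therefore contributes at most
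$\Vert P\Vert\,\Ex\langle\Lambda\rangle/L=O(L^{-2})$ to $\Ex\sum_{b}u_{b}$. Hence
$\Ex\sum_{b}u_{b}=O(1)$.

Finally, fix a measurement on Bob's part of $|\Omega\rangle$ which gives a value
$\kappa\geq0$ to the objective in Eq.~(\ref{k}). Bob applies it to every block,
obtaining $(Y_{b},T_{b})$. Let $Y$ collect the $Y_{b}$, and let $T$ collect the
$T_{b}$ and the record. Given the record, the objective for the whole system is
\begin{equation*}
\sum_{b}\,[H(Y_{b}|ETY_{<b})-H(Y_{b}|ATY_{<b})]~.
\end{equation*}
Before these measurements, the state is within trace distance $\sqrt{u_{b}}$ of
one in which block $b$ is exactly $|\Omega\rangle$, and so independent of the
rest. Term $b$ thus differs from $\kappa$ by at most
$4\sqrt{u_{b}}\log\dim Y_{b}+2g(\sqrt{u_{b}})$. By concavity, the mean sum of
these errors is $o(L)$. We conclude that
\begin{equation*}
k[(\theta_{1}\otimes\cdots\otimes\theta_{m})^{\otimes L}]
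\geq(1-2\gamma)(1-\gamma)L\kappa-o(L)~.
\end{equation*}
Taking $L\rightarrow\infty$, then $\gamma\rightarrow0$, and then the supremum
over $\kappa$ proves Eq.~(\ref{match}).

\textit{Proof of} (iv). Collect the extendible factors in $A_{2}B_{2}E_{2}$ and
the others in $A_{1}B_{1}E_{1}$. For a system $R$ produced from
$B_{1}A_{2}B_{2}E_{2}$, set $\phi(R):=H(A_{1}|R)-H(E_{1}|R)$. If
$A_{1}\rightarrow E_{1}'X$ dilates the degrading channel, then
$\phi(R)=H(X|E_{1}'R)$. Thus $\phi$ cannot decrease when $R$ is processed. Since
$E_{2}$ can simulate $A_{2}$, the objective in Eq.~(\ref{k}) is at most
\begin{equation*}
H(Y|E_{1}A_{2}T)-H(Y|A_{1}A_{2}T)=\phi(A_{2}T)-\phi(A_{2}TY)~.
\end{equation*}
The first term on the right is at most $H(A_{1})-H(E_{1})$, which is the claimed
bound. Refine Bob's measurement to one of rank one, with outcome $W$. Given $W$,
the state of $A_{1}E_{1}A_{2}E_{2}$ is pure, so $\phi(E_{2}W)=-\phi(A_{2}W)$.
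Monotonicity gives $\phi(A_{2}TY)\geq\phi(A_{2}W)\geq\phi(E_{2}W)$. Hence
$\phi(A_{2}TY)\geq0$, which completes the proof.

\end{document}
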